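# Human-in-the-loop Learning at the Cooperative Rate Through Acyclic Communication Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Review platforms rely on the same users to discover good options and to consume them, and a user who expects to read other people's reviews has little reason to explore. Hu and Duan proposed to counter this free-riding purely by restricting communication. It has remained unknown how much of the benefit of cooperation such restrictions can recover, and whether they work when reviews are noisy. We answer both questions for $N$ selfish non-myopic agents, $T$ time slots, and an unlimited supply of options whose quality has tail exponent $\beta\ge1$. Even a planner suffers social regret of order $N+(NT)^{\beta/(\beta+1)}$. With deterministic rewards, one exchange at an explicit time attains this order in every equilibrium. With Gaussian noise, one exchange can be essentially no better than isolation. Our main result is an acyclic communication network, drawn in advance, under which **every Nash equilibrium** of the noisy game attains the planner's regret up to a factor polylogarithmic in $T$. It uses no payments, recommendations or monitoring, and no agent gains by withholding or falsifying a review.

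**Keywords:** incentivizing exploration, infinitely many-armed bandits, communication restriction, price of anarchy

## 1 Introduction

In human-in-the-loop learning (HILL), the users of a platform such as TripAdvisor produce the information that they also consume. Hu and Duan [1] observed that the platform can make selfish users explore by switching communication off. In their equilibrium, non-myopic agents withhold information until the last open slot, so every schedule reduces to a single exchange. They optimize its time for deterministic rewards and study noisy rewards by simulation. They do not compare the outcome with what cooperating agents could achieve.

The cooperative benchmark is an infinitely many-armed bandit, whose regret rates are classical [2, 3]. With selfish agents, a platform can induce exploration through recommendations [4] or through a disclosure order fixed in advance [5], but these methods assume that each agent acts once. Under full disclosure, learning still fails when each agent controls a short episode [6].

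Long-lived agents are harder to regulate, because they anticipate what they will hear later. Their free-riding is studied in [7, 8]. For one risky arm, Hörner, Klein and Rady [9] construct equilibria that overcome it, and Board and Meyer-ter-Vehn [10] show that welfare peaks at intermediate network density. The closest regret guarantee is by Barnea, Schlisselberg and Mansour [11]. For finitely many arms, they sustain cooperative regret in one equilibrium by verifying choices and excluding deviators. We know of no earlier mechanism that gives long-lived agents cooperative regret in all equilibria while only fixing who hears whom and when.

We make three contributions.

- *Constant price of anarchy for deterministic rewards.* In Section 3 we show that the one-time mechanism of [1], timed at about $TN^{-1/\beta}$, is within a constant factor of the planner.
- *Failure of simple policies under noise.* In Section 4.1 we show that a single exchange can lose the whole benefit of cooperation, up to logarithms. So can the densest acyclic network.
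- *Cooperative regret in every equilibrium under noise.* In Section 4.2 we give a mechanism that depends only on $N$, $T$ and $\beta$ and has polylogarithmic price of anarchy.

For uniform quality, noisy rewards and $N\le\sqrt T$, the results compare as follows, up to logarithms.

| Communication | Average regret per agent |
|---|---|
| None | $\sqrt T$ |
| One exchange, with the best time and strategies | $\sqrt T$ |
| Everyone always hears all predecessors, any equilibrium | $\sqrt T$ |
| Algorithm 1, any equilibrium | $\sqrt{T/N}$ |
| Planner | $\sqrt{T/N}$ |

## 2 System Model and Problem Formulation

### 2.1 System Model on HILL Game

There are $N$ agents, slots $1,\dots,T$ with $T\ge2$, and infinitely many options. Option $a$ has mean reward $1-x_a$. The *gaps* $x_a$ are i.i.d. with a law $\pi$ on $[0,1]$ that the agents know. We write $g_0$ for its mean and assume

$$c_1y^\beta\le\pi[0,y]\le c_2y^\beta\quad(0\le y\le1),\qquad \beta\ge1.\tag{1}$$

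This covers uniform quality ($\beta=1$) and every Beta distribution whose density is bounded near reward 1. Put $\gamma=\beta/(\beta+1)$.

In each slot, each agent chooses an option that she knows or *opens* a new one, which nobody has used. She observes the reward $1-x_a+\sigma\xi$, where $\xi$ is an independent standard normal variable. The case $\sigma=0$ is the model of [1]. A *review* consists of an author, a slot, an option and a reward. An agent's *record* is the set of reviews that she knows.

A *communication mechanism* is a set of links $(i\to j,t)$, drawn from a public distribution independently of the options and the play. Such a link sends the whole record of $i$ to $j$ at the end of slot $t$, and we say that $j$ *hears* $i$. Links in the same slot act simultaneously. A *one-time exchange* links all pairs in one slot. A mechanism is *acyclic* if all its links point forward in a fixed order of the agents.

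### 2.2 Problem Formulation and Cooperative Benchmark

Agent $i$ minimizes her regret $\mathbb E\sum_t x_{a_i(t)}$, where $a_i(t)$ is her choice in slot $t$. The *social regret* $\mathrm{Reg}$ is the sum over agents, so social welfare is $NT-\mathrm{Reg}$. An *equilibrium* is a Nash equilibrium in possibly randomized choice strategies.

Under an acyclic mechanism or a one-time exchange, nothing an agent sends affects what she receives. Withholding and lying are therefore useless to her. As in [1], we assume that an indifferent agent shares truthfully. Every acyclic mechanism has an equilibrium: the agents, taken in order, each solve a finite-horizon decision problem.

Let $\ell$ be $\ln T$ rounded up to a power of two. Positive constants $c,C$ depend only on $\pi$ and $\sigma$.

**Lemma 2.1.** *Let $\sigma\ge0$.*

*(a) Under any mechanism and strategies, if $Z$ options are opened in expectation, then $\mathrm{Reg}\ge cNTZ^{-1/\beta}$. Moreover,*

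$$\mathrm{Reg}\ge c\,\big(N+(NT)^\gamma\big).\tag{2}$$

*(b) An agent acting alone can secure regret at most $C\ell^3t^\gamma$ over any $t\le T$ slots.*

These bounds use the arguments of [2, 3]; Appendix B proves them in our setting. Bound (2) also applies to a planner who controls all agents.

For $\sigma>0$, suppose that a record has $n$ reviews of an option. Its *score* $s$ is the sum of their rewards minus $n$. Its posterior is proportional to

$$\exp\!\big(-(sx+nx^2/2)/\sigma^2\big)\,\pi(dx).\tag{3}$$

We call the mean $g(n,s)$ of this posterior the *posterior gap*. The *excess* of a choice is its posterior gap minus the smallest one available to the agent, counting a new option as available.

## 3 Decentralized Communication Mechanism for Deterministic Rewards

Without noise, one exchange is enough.

**Theorem 3.1.** *Let $\sigma=0$, and hold a one-time exchange at slot $\tau=\max\{2,\lceil TN^{-1/\beta}\rceil\}$. In every equilibrium, every agent has regret at most $C\tau^\gamma$. Hence $\mathrm{Reg}\le C(N+(NT)^\gamma)$.*

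Appendix C contains the proof. Whatever she expects to hear, each agent searches at least about as hard as if her horizon were $\tau$. The best of $N$ such searches is as good as the planner's, up to a constant.

## 4 Decentralized Communication Mechanism for Stochastic Rewards

From now on $\sigma>0$. A good option must now be reviewed far more often than any one agent can manage.

### 4.1 Analysis of Simple Communication Policies

In an acyclic mechanism, agents $1,\dots,m$ form a *chain released at $\theta$* if, at the end of every slot $t\ge\theta$, member $i$ hears members $1,\dots,i-1$ and everyone whom they hear. A random $\theta$ is announced to the members when it occurs.

The *slack* $S_i$ is member $i$'s regret in slots up to $\theta$, minus the least she could obtain in those slots. Let $X_i$ be her expected total excess after $\theta$.

**Lemma 4.1.** *Suppose that member 1, whatever she does up to $\theta$, can secure regret at most $I$ afterwards. Then in every equilibrium*

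$$\sum_{i=1}^m(S_i+X_i)\le I.$$

*If $\theta=0$, the chain opens at most $C(m+I)$ options in expectation.*

The first bound does not grow with $m$. A typical member of a long chain therefore acts almost as if the game ended at $\theta$, and is almost greedy afterwards.

**Proposition 4.2.**

*(a) Under a one-time exchange at any slot, all strategies give $\mathrm{Reg}\ge cN\sqrt{T/\ln(NT)}$.*

*(b) If $N\le T^\gamma$ and each agent hears all earlier agents in every slot, every equilibrium has $\mathrm{Reg}\ge cNT^\gamma/\ell^3$.*

Both results are proved in Appendix D. Our mechanism is obtained from the network in (b) by deleting links.

### 4.2 Near-optimal Acyclic Communication Mechanism

We use Lemma 4.1 to control the agents' effective horizons. Isolated *explorers* find options. Nearly greedy *herds*, arranged in a tree, review the best options from their subtrees. Each subtree is small enough that an exceptional option rarely meets a rival, so it collects more reviews at every level. The idea of independent groups feeding into aggregators comes from [5].

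Let $D_0,D_1,D$ be sufficiently large integers, chosen in this order and depending only on $\beta$. Put

$$\Lambda=\ell^D,\qquad M=\Lambda^{\lceil2\beta\rceil+1},\qquad W=\Lambda^{\lceil2\beta\rceil+4},\qquad K=\ell^{D_0}\Lambda^4.$$

Agents are grouped into *teams*. A team has a parameter $\tau$, which is a power of two. Put $\varepsilon=\tau^{-1/(\beta+1)}$ and $\rho=\tau^\gamma=\tau\varepsilon=\varepsilon^{-\beta}$. The target precision and review count at level $j\ge0$ are

$$y_j=2^{-j/\beta}\varepsilon/\Lambda^2,\qquad n_j=y_j^{-2}.$$

For $j\ge1$, put

$$B_j=\max\{\Lambda,2^j/\Lambda^3\},\qquad d_j=\big\lceil\tau\max\{1,B_j/M\}^{1/\beta}\big\rceil,\qquad w_j=\big\lceil 2y_j^{-\beta-1}/d_j\big\rceil.$$

Let $t_0=5\tau$ and $t_j=t_{j-1}+d_j$, and let $L$ be the last level with $t_L<T$. Define $j_0<j_1$ by $2^{j_0}=\Lambda^4$ and $B_{j_1}=M$.

**Algorithm 1: Acyclic communication mechanism.** Start with the largest power of two $\tau\le T/\ell^3$. While $\tau\ge\Lambda^{D_1}$ and enough unassigned agents remain, form a team by steps 1–5 and halve $\tau$.

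1. *Trees.* Take $W$ disjoint trees of height $L$, in which every level-$j$ node has $B_j$ leaves below it.
2. *Explorers.* Put one agent at each leaf. The $M$ explorers below a level-$j_1$ node form a chain released at $\Theta=\min\{\Theta',\tau\ell^2\}$, where $\Theta'$ is geometric with mean $\tau$, independently across chains. They *retire* at $\Theta$. At slot $\min\{\Theta,4\tau\}$, each sends her record to her testers if $\beta=1$, and to the parent's herd if $\beta>1$.
3. *Testers.* If $\beta=1$, put $K$ more agents at each leaf, forming a chain released at $t_0$. At $t_0$ they retire and send their records to the parent's herd.
4. *Herds.* Put $w_j$ agents at each node of level $j\ge1$, forming a chain released at 0. Their *shift* is $(t_{j-1},t_j]$. At $t_j$ they retire and send their records to the parent's herd, and to the herds of all ancestors if $j\ge j_1$.
5. *Retirement.* From retirement on, an agent hears every agent of the previous team in every slot. She continues to choose options until $T$.

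All unassigned agents hear the last team in every slot. If no team is formed, there are no links.

The mechanism is acyclic. Order agents by team, then as explorers, testers and herds by level, then by position in their chain, with unassigned agents last.

**Theorem 4.3.** *There is $\kappa=\kappa(\beta)$ such that, for all $N$ and $T$, every equilibrium under Algorithm 1 satisfies*

$$\mathrm{Reg}\le C(\ln T)^{\kappa}\big(N+(NT)^{\beta/(\beta+1)}\big).$$

By (2), this is optimal up to the logarithmic factor, even among cooperative policies. Appendix G derives the theorem from the two lemmas below.

Since $\mathrm{Reg}\le NT$, we may take $T$ large. We write $A\lesssim B$ if $A\le\ell^{k}B$ for an exponent $k$ that depends only on $\beta$, **and not on $D$**. Exponents in $\Lambda^{O(1)}$ also depend only on $\beta$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. All estimates are uniform over teams and equilibria. The definitions give $j_1\le\ell$, $j_1\le L\le C\ell$, and

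$$w_j\le\Lambda^{O(1)}B_j,\qquad t_j^\gamma\lesssim\rho B_j/\Lambda,\qquad d_{j+1}y_j\le C\rho,\qquad B_L\le M(T/\tau)^\beta.\tag{4}$$

We choose $D_1$ so that $w_j\le\rho B_j/\Lambda$, and so that $n_0\le2\tau$ when $\beta>1$.

We analyze one team under the following hypothesis, which Appendix G verifies by induction.

**(F)** Let $\bar t\ge\tau\ell^2$. An agent who is sure to retire by slot $\bar t$ can secure continuation regret at most $C(\ell^3\bar t^{\,\gamma}+\ell^6\rho)$. She can do so from any time up to retirement, conditionally on anything she has seen before retiring.

For explorers and testers this bound is at most $I:=\ell^7\rho$. Label each option by its opener and its position among her openings. An explorer's first $Q=\lceil\ell^{10}\rho\rceil$ labels are her *candidates*. Write $\mathbb P^a=\mathbb P(\,\cdot\mid x_a\le T^{-2})$ for the law under which candidate $a$ is almost perfect.

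For a leaf $v$, let $R_v$ be the union of the records sent to its parent. For a node $v$ of level $j\ge1$, let $R_v$ be the union of its herd's records just before the messages of slot $t_j$ arrive.

**Lemma 4.4.** *Assume (F). In every equilibrium, at least half of the explorers in each chain satisfy*

$$\sum_a\mathbb P^a(R_v\text{ has at least }n_0\text{ reviews of }a)\gtrsim\rho,$$

*where $v$ is the explorer's leaf and $a$ ranges over her candidates.*

Appendix E contains the proof. The geometric release time gives the explorer a discounted bandit problem, in which leaving a promising option idle is costly.

**Lemma 4.5.** *Assume (F). Fix an equilibrium, a level $j_1\le j\le L$, and $W$ nodes $v$ of that level. Except with negligible probability, the option with the smallest posterior gap across their records $R_v$ has gap at most $C\ell^3y_j$.*

Appendix F contains the proof.

## 5 Conclusions

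Restricting communication is enough to make selfish non-myopic agents learn at the cooperative rate. Without noise, one exchange achieves this within a constant factor. With noise, one exchange fails, but an acyclic network achieves it within a polylogarithmic factor in every equilibrium.

The exponent $\kappa$ is large, so Theorem 4.3 settles the rate without giving a design for small platforms. It bounds social regret: members of early teams may bear more than the average, although nobody is worse off than alone. Non-Gaussian noise, noisy rewards with $\beta<1$, and a constant price of anarchy under noise remain open.

## References

[1] Y. Hu and L. Duan. Human-in-the-loop learning through decentralized communication mechanisms. MobiHoc 2025; arXiv:2509.09574.

[2] D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

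[3] Y. Wang, J.-Y. Audibert and R. Munos. Algorithms for infinitely many-armed bandits. NIPS 2008.

[4] I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.

[5] N. Immorlica, J. Mao, A. Slivkins and Z. S. Wu. Incentivizing exploration with selective data disclosure. EC 2020; arXiv:1811.06026.

[6] K. Banihashem, N. Collina and A. Slivkins. Bandit social learning with exploration episodes. arXiv:2602.05835, 2026.

[7] P. Bolton and C. Harris. Strategic experimentation. *Econometrica*, 1999.

[8] C. Jung, S. Kannan and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. SODA 2020.

[9] J. Hörner, N. Klein and S. Rady. Overcoming free-riding in bandit games. *Review of Economic Studies*, 2022.

[10] S. Board and M. Meyer-ter-Vehn. Experimentation in networks. *American Economic Review*, 2024.

[11] I. Barnea, O. Schlisselberg and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

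[12] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

[13] J. Banks and R. Sundaram. Denumerable-armed bandits. *Econometrica*, 1992.

## Appendix A: Posterior Estimates

Fix the randomization of the mechanism and of the agents. A record, or a union of records, contains everything that each author knew when writing a review in it. Listed chronologically, it is a run of one adaptive sampling rule. So (3) holds whatever the strategies are, as observed in [5], and the successive noise terms of each option are i.i.d. Also, whether a label is opened is independent of its gap.

By a Gaussian union bound over polynomially many records and labels, except with negligible probability,

$$|s+nx_a|\le\ell\sqrt n\tag{5}$$

holds for every option $a$ in every record of a team member and in every $R_v$.

**Lemma A.1.**

*(i) We have $g(n,s)\ge c/(1+s_++\sqrt n)$, and $g(n,s)\le C/s$ if $s>0$.*

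*(ii) Under (5), $g\ge c/(\ell\sqrt{n+1})$ and $x_a\le C\ell^2g$.*

*(iii) Under (5) and for large $T$, if $x_a\le y$, $n\ge y^{-2}$ and $y\ge T^{-2}$, then $g\le8\ell y$.*

*Proof.* Increasing $s$ or $n$ multiplies the weight in (3) by a decreasing function of $x$, so $g$ decreases in both.

(i) For the lower bound we may take $s\ge0$. Put $u=1/(1+s+\sqrt n)$. The weight is at most 1 everywhere and at least $c$ on $[0,u]$. By (1), the posterior mass of $[0,\eta u]$ is at most $1/2$ for a small constant $\eta$. For the upper bound, $g(n,s)\le g(0,s)\le C/s$ by (1).

(ii) The first claim follows from (i). The second is trivial for $n=0$. Otherwise put $\hat x=-s/n$, so that the weight is proportional to $e^{-n(x-\hat x)^2/2\sigma^2}$. It increases on $[0,\hat x]$, so (1) gives $g\ge c\min\{1,\hat x_+\}$. Now use $x_a\le\min\{1,\hat x_+\}+\ell/\sqrt n$.

(iii) We have $\hat x\le y':=2\ell y$, and may assume $\hat x=y'<1$. The weight beyond $3y'$ is at most $e^{-6\ell^2/\sigma^2}$ times its minimum on $[0,y']$. So the posterior mass beyond $3y'$ is negligible, and $g\le4y'$. ∎

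**Lemma A.2.** *Let the event $E$ be determined by the randomization and by a record stopped after at most $n$ reviews of $a$. Let $T^{-2}\le h\le1/(\ell\sqrt n)$. Then $\mathbb P(E,\,x_a\le h)$ and $h^\beta\,\mathbb P^a(E)$ agree within constant factors, up to negligible terms.*

*Proof.* For $x\le h$, the likelihood ratio of the stopped record between $x_a=x$ and $x_a=0$ is the weight in (3). Under either law, $|s|\le2\ell\sqrt n$ except with negligible probability. The ratio then lies between two positive constants. Integrate over $x$ and use (1). ∎

## Appendix B: Proof of Lemma 2.1

(a) The expected number of opened options with gap at most $y$ is at most $c_2y^\beta Z$. For $y=(2c_2Z)^{-1/\beta}$ there is none with probability at least $1/2$, so $\mathrm{Reg}\ge NTy/2$. Also $\mathrm{Reg}\ge g_0Z\ge g_0N$. These bounds imply (2).

(b) Put $\varepsilon=t^{-1/(\beta+1)}$. Using only her own reviews, the agent keeps an option until $s<-\ell\sqrt n-n\varepsilon$, and then opens another. Failure of (5) in this run contributes $O(1)$ to her regret.

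Under (5), an option with $x\le\varepsilon$ is never dropped, and one with $x>2\varepsilon$ costs at most $1+16\ell^2/x$. By (1), $\mathbb E[x^{-1};x>2\varepsilon]\le C\ell$. The first option with $x\le\varepsilon$ has expected index at most $C\varepsilon^{-\beta}$. Wald's identity bounds the regret by $2\varepsilon t+C\ell^3\varepsilon^{-\beta}\le C\ell^3t^\gamma$. ∎

## Appendix C: Proof of Theorem 3.1

Put $\varepsilon=\tau^{-1/(\beta+1)}$, let $m$ be an agent's smallest known gap, and let $A$ be a large constant. We claim that in equilibrium she almost surely opens an option in every slot $t\le\tau/2$ in which $m>A\varepsilon$.

Suppose this fails at slot $t$ with positive probability. On that event, let her open an option $b$ and then simulate her original strategy. Up to slot $\tau$, whenever the simulation uses a known option, she uses her best one. If it opens an option by slot $\tau$, she gives it $b$ the first time, and herself uses her best option in that slot. Otherwise she copies it. Her incoming messages are unchanged.

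If $b$ is given to the simulation, she gains at least $(m-x_b)_+$. If not, she gains at least $(\tau-t)(m-x_b)_+-1$. Which case occurs is independent of $x_b$, and $\mathbb E(m-x_b)_+\ge cm^{\beta+1}\ge cA^{\beta+1}/\tau$. For large $A$ both expected gains are positive, a contradiction.

Now let $m$ be her best gap just before the exchange. For $y\le\min\{A\varepsilon,1\}$, the claim gives

$$\mathbb P(m\le y)\ge\pi[0,y]\sum_{0\le k<\lfloor\tau/2\rfloor}(1-\pi[0,A\varepsilon])^k\ge c(y/\varepsilon)^\beta.$$

For $y>A\varepsilon$ it gives $\mathbb P(m>y)\le(1-\pi[0,y])^{\lfloor\tau/2\rfloor}$. In both cases $\mathbb P(m>y)\le e^{-c(y/\varepsilon)^\beta}$. The searches are independent, so the best of all $N$ has expected gap at most $C\varepsilon N^{-1/\beta}$.

Any agent can search until she finds a gap at most $A\varepsilon$, keep that option, and switch to the best known option at the exchange. This strategy also satisfies the claim. Its regret is at most $C\varepsilon^{-\beta}+A\varepsilon\tau+CT\varepsilon N^{-1/\beta}\le C\tau^\gamma$. Her equilibrium regret is no larger. ∎

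## Appendix D: Proofs of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* Let $G_i(t)$ be member $i$'s smallest available posterior gap in slot $t$, and put $\Gamma_i=\mathbb E\sum_{t>\theta}G_i(t)$. Her regret after $\theta$ is $\Gamma_i+X_i$.

Member $i\ge2$ can minimize her regret up to $\theta$ and then choose greedily from the record of member $i-1$. She knows that record, and by acyclicity her deviation does not change it. Hence

$$S_i+X_i+\Gamma_i\le\Gamma_{i-1}.$$

Similarly $S_1+X_1+\Gamma_1\le I$. Summing proves the first claim.

Choose a constant $\eta>0$ such that an option's first review gives posterior gap at most $g_0-2\eta$ with probability at least $\eta$. An opening made when $G_i\le g_0-\eta$ has excess at least $\eta$, so the chain makes at most $I/\eta$ of these in expectation. The process $G_i$ is a minimum of martingales, hence a supermartingale in $[0,1]$. An opening made when $G_i>g_0-\eta$ lowers it by at least $\eta^2$ in conditional expectation. Each member makes at most $\eta^{-2}$ of these in expectation. ∎

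*Proof of Proposition 4.2.* (a) An agent's record has at most one review of each option per slot, so $n\le T$. Each score is at most the sum of its noise terms. There are at most $NT$ labels, so the Gaussian maximal inequality bounds the expected largest $s_+$ by $C\sqrt{T\ln(NT)}$. By Lemma A.1(i) and Jensen's inequality, each choice has expected gap at least $c/\sqrt{T\ln(NT)}$.

(b) By Lemmas 4.1 and 2.1(b), at most $C\ell^3T^\gamma$ options are opened in expectation. Apply Lemma 2.1(a). ∎

## Appendix E: Proof of Lemma 4.4

**Step 1: Few options are opened.** In equilibrium, an agent cannot gain by deviating only on an event that she observes. By (F), at any stopping time before retirement, an explorer or tester therefore has conditional continuation regret at most $I$. Each opening costs $g_0$ in expectation. So she makes $\lceil2I/g_0\rceil$ further openings with conditional probability at most $1/2$.

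Iterating $\ell^2$ times shows that she opens at most $Q$ options before retiring, except with negligible probability.

**Step 2: A discounted problem.** By Lemma 4.1, at least half of the explorers in a chain have slack $S\le2I/M$. Fix one of them.

Consider the run that she makes while unreleased, extended arbitrarily beyond slot $\tau\ell^2$. It is independent of $\Theta$. Put $q=1-1/\tau$. Up to a negligible term, her regret before release equals

$$V=\sum_{t\ge1}q^{t-1}\,\mathbb E\,x_{a_t}.$$

We use the fair-charge argument for the Gittins index [12], in the setting of [13]. Define

$$\lambda=\inf_{\nu\ge1}\frac{\mathbb E\sum_{k=1}^{\nu}q^{k-1}x}{\mathbb E\sum_{k=1}^{\nu}q^{k-1}},\qquad\varphi(\omega)=\sup_{\nu\ge0}\mathbb E_\omega\sum_{k=1}^{\nu}q^{k-1}(\lambda-x).$$

Here $\nu$ is a stopping time for reviewing one option. That option is new in the first formula and starts in state $\omega=(n,s)$ in the second.

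We have $\varphi\ge0$ and $\varphi(0,0)=0$. If $\omega'$ is the state after one more review, then $\varphi(\omega)\ge\lambda-g(\omega)+q\,\mathbb E\varphi(\omega')$. Let $\omega_a(t)$ be the state of $a$ before slot $t$, and put $\Phi_t=\sum_a\varphi(\omega_a(t))$. Then

$$g(\omega_{a_t}(t))-\lambda\ge q\,\mathbb E[\Phi_{t+1}\mid\text{past}]-\Phi_t+\frac1\tau\sum_{a\ne a_t}\varphi(\omega_a(t)).$$

Summing with weights $q^{t-1}$ shows that every run satisfies

$$\frac1\tau\sum_tq^{t-1}\,\mathbb E\sum_{a\ne a_t}\varphi(\omega_a(t))\le V-\lambda\tau.\tag{6}$$

Repeating a nearly minimizing $\nu$ on successive new options gives cost arbitrarily close to $\lambda\tau$. Thus $\lambda\tau$ is the optimal cost, and Lemma 2.1 gives $c\varepsilon\le\lambda\lesssim\varepsilon$. For our explorer, the right side of (6) is $\lesssim\rho/M$.

**Step 3: Promising states are valuable.** Let $n'\gtrsim\varepsilon^{-2}$ be an integer, to be fixed in Step 4. Call $\omega=(n,s)$ *promising* if $n\ge n'$ and $\hat x=-s/n\le\lambda/4$. We show that then

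$$\varphi(\omega)\gtrsim\rho.\tag{7}$$

Let $p(x)\propto e^{-n(x-\hat x)^2/2\sigma^2}$ be the posterior density with respect to $\pi$. Apply a nearly minimizing rule $\nu$ to the future reviews only. Put $\delta(x)=\mathbb E[\sum_{k\le\nu}q^{k-1}\mid x]\in[1,\tau]$. Then

$$\varphi(\omega)\ge p(\lambda)\int(\lambda-x)\,\delta\,d\pi+\int(\lambda-x)\big(p(x)-p(\lambda)\big)\,\delta\,d\pi.$$

The first integral tends to zero along a minimizing sequence. The second integrand is nonnegative. On $\{x\ge g_0/2\}$, which has constant mass, it is at least $cp(\lambda)$, since $\lambda$ is small and $n$ is large. Hence $\varphi(\omega)\ge cp(\lambda)$.

Taking $\nu=\infty$ instead gives $\varphi(\omega)\ge\tau\,\mathbb E_\omega(\lambda-x)$. We have $p\ge p(\lambda/2)$ on $[0,\lambda/2]$ and $p\le p(\lambda/2)$ on $[\lambda/2,\lambda]$. By (1), $\mathbb P_\omega(x\le\lambda/2)\ge c\,\mathbb P_\omega(x\le\lambda)$, and so

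$$\mathbb E_\omega(\lambda-x)\ge c\lambda-\mathbb E_\omega[x;x>\lambda].$$

For $x>\lambda$ we have $p(x)\le p(\lambda)e^{-n'(x-\lambda)^2/2\sigma^2}$. Therefore

$$\mathbb E_\omega[x;x>\lambda]\le Cp(\lambda)\big(\lambda+1/\sqrt{n'}\big)^{\beta+1}\lesssim p(\lambda)/\tau.$$

Together, the two bounds on $\varphi(\omega)$ give $\tau\lambda\lesssim\varphi(\omega)$, which is (7).

**Step 4: An almost perfect candidate becomes promising.** The expected sum of gaps in the first $\tau$ slots is at most $4V\lesssim\tau\varepsilon$. By Markov's inequality, there is $y$ with $\varepsilon\le y\lesssim\varepsilon$ such that, with probability at least $1/2$, half of these slots go to options with gap at most $y$. The expected number of candidates with gap at most $y$ is $\lesssim1$.

Since $\varepsilon^{-2}\le\tau$, we can choose an integer $n''$ with $\varepsilon^{-2}\lesssim n''\le(\ell y)^{-2}$ such that, with probability at least $1/4$, one of these candidates has $n''$ reviews by slot $\tau$. Lemma A.2 gives

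$$\sum_a\mathbb P^a(a\text{ has at least }n''\text{ reviews by slot }\tau)\ge p_0Q,\qquad p_0\gtrsim1.$$

Draw the successive noise terms $\sigma\xi$ of $a$ in advance, and let $Z_n$ be their partial sums. Under $\mathbb P^a$, the score differs from $Z_n$ by at most 1. Let $\nu$ be the first $n\ge n'$ with $Z_n\ge2\sqrt{n'}$.

Embed $Z$ in a Brownian motion. Except with negligible probability, $Z_{n'}\ge-\ell\sqrt{n'}$ and the motion changes by at most $\ell$ within each unit interval up to $n''$. The reflection principle then gives $\mathbb P(\nu>n'')\le C\ell\sqrt{n'/n''}$. Choose $n'\gtrsim\varepsilon^{-2}$ so that this is at most $p_0/2$. Then

$$\sum_a\mathbb P^a(a\text{ has at least }\nu\text{ reviews by slot }\tau)\ge p_0Q/2.$$

The increments after $\nu$ are independent of this event. For a constant $A\ge1$, to be fixed in Step 6, consider two conditions on them:

- $Z_{\nu+k}-Z_\nu\ge-\sqrt{n'}$ for all $k\le\ell^3\varepsilon^{-2}$;
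- $Z_{\nu+k}-Z_\nu\ge A\sqrt\tau$ for all $\tau\le k\le4\tau$.

By the reflection principle, the first has probability $\gtrsim1$, and the second has probability at least a positive constant. Both events are increasing in the noise. By Harris's inequality, they hold together with probability $\gtrsim1$.

The first condition keeps the score nonnegative for $\ell^3\varepsilon^{-2}$ further reviews. After that, (5) and $\lambda\ge c\varepsilon$ give $s\ge-n\lambda/4$. Hence

$$\sum_a\mathbb P^a\big(a\text{ is promising throughout slots }(\tau,4\tau],\ \ Z_n\ge A\sqrt\tau+1\text{ for }2\tau\le n\le4\tau\big)\gtrsim\rho.\tag{8}$$

**Step 5: It is then reviewed often.** Put $n^*=\min\{2\tau,n_0\}$. Let $U_a$ be the event that $a$ is promising throughout $(\tau,4\tau]$ but has fewer than $n^*$ reviews at slot $4\tau$. On $U_a$, it is idle in at least $\tau$ of these slots. By (6) and (7), $\sum_a\mathbb P(U_a)\lesssim1/M$. Lemma A.2 gives

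$$\sum_a\mathbb P^a(U_a)\lesssim(n^*)^{\beta/2}/M\le\rho/\Lambda.$$

For large $D$, (8) therefore remains true if we also require $n^*$ reviews by slot $4\tau$. Independently, $\Theta\ge4\tau$ with probability at least $c$. For $\beta>1$ we have $n^*=n_0$, which proves the lemma in that case.

**Step 6: Testers, for $\beta=1$.** Here $\rho=\sqrt\tau$. Under (5), an option with score at least $\sqrt\tau$ has at least $\tau/\ell^2$ reviews and gap at most $h:=\ell^2/\sqrt\tau$. The explorer has at most $4\ell^2$ such options at slot $4\tau$.

Let $H$ be the event that $\Theta\ge4\tau$ and her record at slot $4\tau$ contains a score of at least $A\sqrt\tau$. By Step 5 and Lemma A.2, the expected number of such scores is $\gtrsim1$. So $\mathbb P(H)\gtrsim1$. Her testers observe whether $H$ occurs.

By Lemma 4.1, at least half of them have slack at most $2I/K$. Fix one. For each option, take the sum of her own noise terms on it. The sum of the squares of these sums is a submartingale with mean $5\sigma^2\tau$ at slot $5\tau$, even conditionally on $\Theta$ and the explorer's run. By Doob's inequality, there is a constant $A_0\ge1$ such that all the sums stay below $A_0\sqrt\tau$ with conditional probability at least $7/8$.

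Let $\mathcal A$ be the set of options with score at least $A_0\sqrt\tau$ in the explorer's record. On Doob's event, every option outside $\mathcal A$ has $s\le2A_0\sqrt\tau$ and $n\le9\tau$ in the tester's record. By Lemma A.1(i), its posterior gap is at least $4u$, where $u=c/\sqrt\tau$ and $c$ does not depend on $A$. Fix $A$ so large that a score of $A\sqrt\tau$ gives posterior gap at most $u$.

On $H$, the tester could use the option with that score throughout $(4\tau,5\tau]$. So her expected regret in these slots on $H$ is at most $u\tau\,\mathbb P(H)+2I/K$. Let $Y$ count her choices outside $\mathcal A$ in these slots. For large $D$,

$$\mathbb E[Y;H]\le\Big(\frac14+\frac18\Big)\tau\,\mathbb P(H)+\frac{I}{2uK}\le\frac\tau2\,\mathbb P(H).$$

Thus $\mathbb P(H,\,Y\le3\tau/4)\ge\mathbb P(H)/3$. Put $m=\tau/\ell^6$. Let $E_a$ be the event that $\Theta\ge4\tau$, $a\in\mathcal A$, and she reviews $a$ at least $m$ times by slot $5\tau$. Since $|\mathcal A|\le4\ell^2$ under (5),

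$$\sum_a\mathbb P(E_a,\,x_a\le h)\gtrsim1.$$

Compare $x_a=x\le h$ with $x_a=0$, stopping at her $m$-th review of $a$. On $E_a$, the explorer's reviews contribute a likelihood ratio of at most 1, because their score is nonnegative. The tester's reviews contribute at most $C$ outside a negligible event, as in Lemma A.2, because $h=1/(\ell\sqrt m)$. The same lemma's argument compares $x_a=0$ with $\mathbb P^a$. Hence $\sum_a\mathbb P^a(E_a)\gtrsim1/h\gtrsim Q$.

Let $f_a$ be the fraction of her $K$ testers who review $a$ at least $m$ times by slot $5\tau$. Averaging over testers gives $Q^{-1}\sum_a\mathbb E^af_a\ge p_1$, where $p_1\gtrsim1$ does not depend on $D_0$. Therefore $\sum_a\mathbb P^a(f_a\ge p_1/2)\ge p_1Q/2$. Choose $D_0$ so that $p_1Km/2\ge\Lambda^4\tau=n_0$. ∎

## Appendix F: Proof of Lemma 4.5

By Lemma 4.1, (F), (4) and the choice of $D_1$, a level-$j$ herd satisfies

$$\mathbb E[\text{total excess}]+\mathbb E[\text{number of openings}]\lesssim\rho B_j/\Lambda.\tag{9}$$

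Call level $j$ *low* if $\beta=1$ and $j\le j_0$. Put $m_j=n_j/\ell^6$. A candidate $a$ *survives* at a level-$j$ node $v$ on the path from its leaf if:

- $R_v$ has at least $n_j$ reviews of $a$; and
- when $j$ is low, no option opened by a tester has more than $m_j$ reviews in $R_v$.

The second condition always holds at a leaf, since $5\tau\le m_0$. Say that $a$ *dies* at $v$ if it survives at the child on its path but not at $v$. We first prove that, for $j\ge1$,

$$\sum_a\mathbb P^a(a\text{ dies at }v)\lesssim\rho B_j/\Lambda.\tag{10}$$

**Reduction to the prior.** When $a$ dies at $v$, it has $\lesssim n_j$ reviews in $R_v$. This is immediate unless $j$ is low. If $j$ is low, its leaf contributes at most $9K\tau\lesssim n_0$ reviews. The herd at each level $i\le j$ first hears of $a$ at the start of its shift, so it contributes at most $w_id_i\le3n_i$.

Lemma A.2 therefore applies with some $h\le y_j$ satisfying $h\gtrsim y_j$. It suffices to show

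$$\sum_a\mathbb P(a\text{ dies at }v,\ x_a\le h)\lesssim y_j^\beta\,\rho B_j/\Lambda.\tag{11}$$

Discard the negligible events that (5) fails, or that an explorer or tester opens more than $Q$ options before retiring.

**Rivals are rare.** Put $u=8\ell y_{j-1}$, and call a choice *wasteful* if its posterior gap is at least $2u$. By Lemma A.1(ii), any other choice is of an option with gap at most $z:=2C\ell^2u\lesssim y_j$.

Call a label *regular* if it is a candidate below $v$. When $j$ is not low, also include the first $Q$ labels of each tester below $v$. The expected number of regular labels with gap at most $z$ is $\lesssim1/\Lambda$. Indeed, candidates contribute

$$\lesssim B_j\rho y_j^\beta=B_j2^{-j}\Lambda^{-2\beta}\le1/\Lambda.$$

Testers count only when $\beta=1$ and $j>j_0$, and then contribute $\lesssim K\Lambda^{-5}\lesssim1/\Lambda$.

Gaps are independent. So the part of (11) in which a regular label other than $a$ has gap at most $z$ is $\lesssim B_jQh^\beta/\Lambda$, as required.

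The remaining events in (11) are disjoint in $a$, so it suffices to bound their union. Sum (9) over the subtree of $v$. This shows that its herds open an option with gap at most $z$ with probability $\lesssim y_j^\beta\rho B_j/\Lambda$. Discard this event too.

**Without rivals, death requires large excess.** Suppose that $a$ dies at $v$ and $x_a\le h$. By Lemma A.1(iii), every herd member has posterior gap at most $u$ for $a$ throughout the shift. So each wasteful choice in the shift has excess at least $u$. There are two cases.

*Case 1: $j$ is low, and some tester-opened option has more than $m_j$ reviews in $R_v$.* It had at most $m_{j-1}=m_j/4$ reviews when the shift began. For $j=1$ this holds because it belongs to one leaf, and for $j>1$ because $v$ has only one child. By Lemma A.1(ii), choosing an option with at most $m_j$ reviews is wasteful, since $c\ell^2y_j\ge2u$. The herd's excess is therefore at least $um_j/2\gtrsim y_j^{-1}=y_j^{-\beta}$.

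*Case 2: otherwise.* Every choice in the shift other than $a$ is wasteful, because its option has gap above $z$ or, at a low level, at most $m_j$ reviews. Also $a$ has fewer than $n_j$ reviews. The excess is at least $u(w_jd_j-n_j)\ge uy_j^{-\beta-1}\ge y_j^{-\beta}$.

By (9) and Markov's inequality, an excess this large has probability $\lesssim y_j^\beta\rho B_j/\Lambda$. This proves (11), and hence (10).

**Some candidate succeeds.** Let $v$ have level $j\ge j_1$, so that its subtree consists of whole explorer chains. By Lemma 4.4, the survival probabilities under $\mathbb P^a$ at its leaves sum to $\gtrsim B_j\rho$. By (10), each of the at most $C\ell$ levels loses $\lesssim B_j\rho/\Lambda$. For large $D$,

$$\sum_a\mathbb P^a(R_v\text{ has at least }n_j\text{ reviews of }a)\gtrsim B_j\rho.$$

Let $F_a$ be the event that $x_a\le y_j/\ell$ and $R_v$ has at least $n_j$ reviews of $a$. Put $\alpha=B_j\rho y_j^\beta=\Lambda^{-3-2\beta}$. Lemma A.2 gives $\sum_a\mathbb P(F_a)\gtrsim\alpha$. Independence of the gaps gives $\sum_{a\ne b}\mathbb P(F_a\cap F_b)\lesssim\alpha^2$. By Bonferroni's inequality, $\mathbb P(\bigcup_aF_a)\gtrsim\alpha$.

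Each $R_v$ depends only on the gaps, noise and randomization in its own subtree. The $W$ records are therefore independent. Since $W\alpha\ge\Lambda$, for large $D$ some $F_a$ occurs at one of the $W$ nodes, except with probability at most $e^{-\ell^2}$.

By Lemma A.1(iii), that option has posterior gap at most $8\ell y_j$. By Lemma A.1(ii), the option with the smallest posterior gap then has gap at most $C\ell^3y_j$. ∎

## Appendix G: Proof of Theorem 4.3

To *follow* a team is to use, in slots $(t_j,t_{j+1}]$ for each $j\ge j_1$, the option given by Lemma 4.5 at level $j$. By (4), following a team that satisfies (F) costs at most $C\ell^3\rho$ per level, and $C\ell^4\rho$ in total.

**Every team satisfies (F).** In the first team $T\le2\tau\ell^3$, so Lemma 2.1(b) suffices. In a later team, an agent can act alone until $\bar t$ and then follow the previous team. By that time she hears that team, and its level $j_1$ has retired, since $2\tau(5+j_1)\le\tau\ell^2$. Its records are independent of everything she saw before retiring. This proves (F) by induction, with the same constants for all teams.

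**Each team member has regret at most $\Lambda^{O(1)}\rho$.** For explorers and testers this follows from (F), and for the first team from Lemma 2.1(b). Consider any other member, in a herd of level $j$, and put $j'=j-\log_2W$.

If $j'<j_1$, then $t_j\le\Lambda^{O(1)}\tau$ and (F) applies. Otherwise she has at least $W$ descendant nodes at every level from $j_1$ to $j'$, and receives their records when they retire. She can act alone until $t_{j_1}$ and follow these descendants through level $j'$. She can then keep her last option until $\max\{t_j,\tau\ell^2\}$, at cost

$$C\ell^3y_{j'}\max\{t_j,\tau\ell^2\}\le\Lambda^{O(1)}\rho,$$

and follow the previous team afterwards. Her equilibrium regret is at most the cost of this strategy.

**Summation.** By (4), a team with parameter $\tau$ has $N_\tau\le\Lambda^{O(1)}(T/\tau)^\beta$ members. Its total regret is therefore at most

$$\Lambda^{O(1)}N_\tau\tau^\gamma\le\Lambda^{O(1)}(N_\tau T)^\gamma\le\Lambda^{O(1)}(NT)^\gamma.$$

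There are at most $C\ell$ teams.

Let $\tau$ belong to the last team. The algorithm stopped because $\tau<2\Lambda^{D_1}$, or because agents ran out, in which case $N\le\Lambda^{O(1)}(T/\tau)^\beta$. Either way,

$$\tau\le\Lambda^{O(1)}\max\{1,TN^{-1/\beta}\}.$$

An unassigned agent can act alone until $\tau\ell^2$ and then follow this team, at cost $\lesssim\tau^\gamma$. These agents together contribute at most $\Lambda^{O(1)}(N+(NT)^\gamma)$.

Finally, if no team was formed, then $N\le\Lambda^{O(1)}$, and Lemma 2.1(b) gives the same bound. Since $\Lambda=\ell^D$ and $D$ depends only on $\beta$, the theorem follows. ∎
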